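# ON REPLACING MAXIMAL COVERS BY INEQUALITIES WITH BOUNDED COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The maximal covers of a 0-1 knapsack constraint in $n$ variables describe its 0-1 solutions with unit coefficients. In the worst case this takes $\Theta(2^n/n^{1/2})$ inequalities. We determine how far this number can be lowered by allowing integer coefficients of absolute value at most $k$, without new variables. For every fixed $k\ge 2$ the worst case is $\Theta(2^n/n^{3/2})$. Moreover, when $n$ is sufficiently large in terms of $k$, it equals $e^{-\gamma k^{1/3}}2^n/n^{3/2}$ up to a factor polynomial in $k$, where $\gamma=2.232\ldots$ is an explicit constant defined by the dilogarithm. The lower bound holds for all $n\ge3$ and $k\ge1$.

**Key words:** maximal covers, equivalent formulations, knapsack constraints, bounded coefficients.

**MSC:** 90C10

**RESUMEN**

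Se estudia cuántas desigualdades con coeficientes enteros de valor absoluto a lo sumo $k$ hacen falta, en el peor caso y sin variables nuevas, para describir las soluciones 0-1 de una restricción de tipo mochila con $n$ variables. Para $k\ge2$ y $n$ suficientemente grande en función de $k$, la respuesta es $e^{-\gamma k^{1/3}}2^n/n^{3/2}$ salvo un factor polinómico en $k$, con $\gamma=2.232\ldots$

## 1. INTRODUCTION

Let $J=\{1,\dots,n\}$ and take a knapsack constraint in 0-1 variables

$$\sum_{j\in J}a_jx_j\le b, \tag{1}$$

whose data are real numbers with $0<a_1\le\dots\le a_n\le b<\sum_{j\in J}a_j$.

A system of linear inequalities in $x_1,\dots,x_n$ is *equivalent* to (1) if it has the same 0-1 solutions. We call it a *$k$-system* if its left-hand-side coefficients are integers in $[-k,k]$. Let $N(n,k)$ be the least number such that every constraint (1) has an equivalent $k$-system with at most $N(n,k)$ inequalities.

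Escudero-Muñoz (2002) characterize the non-dominated valid inequalities with coefficients $0,\pm1$. These are induced by the maximal covers, which are the extensions of the strong covers of Balas (1975), and they form an equivalent 1-system, see Balas-Jeroslow (1972). Distinct maximal covers extend distinct minimal covers, so Sperner's theorem bounds their number by $O(2^n/n^{1/2})$. An elementary example (Example 2 below) shows that $N(n,1)$ has this order.

Escudero and Muñoz count 23514 maximal covers for one constraint in 21 variables, and they point out that cover inequalities can often be strengthened by increasing their coefficients. We ask how much shorter the description can become if the coefficients are allowed to grow to a given bound, by any method.

The closest earlier result is due to Hojny (2020), who shows that some knapsack sets need exponentially many inequalities or exponentially large coefficients. See also Hojny (2021) for strong formulations, and Barth (1994) and Le Berre et al. (2018) for unit coefficients. To our knowledge, the order of growth of $N(n,k)$ has not been determined for any fixed $k\ge2$.

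Our main result is that there are absolute constants $c_1,c_2>0$ such that

$$\frac{c_1}{k}\,e^{-\gamma k^{1/3}}\,\frac{2^n}{n^{3/2}}\ \le\ N(n,k)\ \le\ c_2\,k^2\,e^{-\gamma k^{1/3}}\,\frac{2^n}{n^{3/2}}. \tag{2}$$

The lower bound holds for all $n\ge3$ and $k\ge1$. The upper bound holds for $k\ge2$ and $n\ge n_0(k)$. To define $\gamma$, let $\mathrm{Li}_2(z)=\sum_{i\ge1}z^i/i^2$, and let $z_0=0.4177\ldots$ be the root in $(0,1)$ of $\mathrm{Li}_2(z)=\ln z\,\ln(1-z)$. Then

$$\gamma=3\left(\ln^2 z_0\cdot\ln\frac1{1-z_0}\right)^{1/3}=2.232\ldots \tag{3}$$

Thus the coefficient 2 improves on maximal covers by a factor of order $n$ in the worst case, and no larger fixed bound improves the order in $n$.

Section 2 treats $k=2$. Section 3 proves the lower bound in (2) and Section 4 the upper bound. Section 5 gives the conclusions.

## 2. SYSTEMS WITH COEFFICIENTS 0, 1 AND 2

For a vector $\alpha$ and a set $F$ we write $\alpha(F)=\sum_{j\in F}\alpha_j$. Sets are identified with their incidence vectors. We put $W=2^n/n^{3/2}$. From now on, all constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute, and probabilities refer to a uniformly random 0-1 vector.

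**Definition 1.** The **excess** of $F\subseteq J$ is $e(F)=a(F)-b$. A set $C$ is a **minimal cover** if $0<e(C)\le a_j$ for all $j\in C$.

**Definition 2.** An inequality is **valid** if every 0-1 solution of (1) satisfies it. It **cuts off** the 0-1 vectors that violate it.

All the inequalities that we construct have the form

$$\sum_{j\in G}\alpha_j(1-x_j)\ge\beta+1, \tag{4}$$

where $G\subseteq J$, and $\beta$ and the $\alpha_j$ are integers with $1\le\alpha_j\le\beta+1$. The usual inequality of a minimal cover $G$ is the case $\beta=0$.

**Lemma 1.** Inequality (4) is valid if $a(Z)<e(G)$ for every $Z\subseteq G$ with $\alpha(Z)\le\beta$. A system of valid inequalities (4) that cuts off every minimal cover is equivalent to (1).

**Proof.** A set $F$ is cut off if and only if $Z=G\setminus F$ satisfies $\alpha(Z)\le\beta$. In that case $e(F)\ge e(G)-a(Z)>0$. For the second claim, every infeasible set contains a minimal cover, and a superset of a set cut off by (4) is also cut off. ∎

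The next two lemmas are known.

**Lemma 2.** Let $w_1,\dots,w_h$ be real numbers, and let $\rho$ be the probability that $\sum_j w_jx_j$ lies in a given half-open interval of length $\delta>0$.

(1) If $w_j\ge\delta$ for all $j$, then $\rho=O(h^{-1/2})$ (Erdős (1945)).

(2) If $|w_i-w_j|\ge\delta$ for all $i\ne j$, then $\rho=O(h^{-3/2})$ (Halász (1977)).

**Lemma 3.** A set $V$ with $u\ge1$ elements has a family $\mathcal G$ of $O(2^u/u)$ subsets such that every proper subset of $V$ arises from a member of $\mathcal G$ by deleting exactly one element.

**Proof.** Corollary 8 of Cooper et al. (2002), on asymmetric covering codes, gives such a family with "at most one" in place of "exactly one". For each member other than $V$, add a superset with one more element. ∎

For $n\ge4$ let $u=\lfloor n/4\rfloor$, $U=\{1,\dots,u\}$, $V=\{u+1,\dots,2u\}$ and $a_*=a_{2u}$. Fix a family $\mathcal G$ for $V$ as in Lemma 3.

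**Definition 3.** A minimal cover $C$ is **ordinary** if $\emptyset\ne C\cap V\ne V$.

At most $2^{n-u+1}$ minimal covers are not ordinary. If $C$ is ordinary, then $e(C)\le a_*$, and some $i\in V\setminus C$ satisfies $(C\cap V)\cup\{i\}\in\mathcal G$. We say that such an index $i$ *completes* $C$.

**Lemma 4.** Let $I\subseteq U$ and let $c$ be a positive integer. There are $O(c\,2^{-|I|}W)$ sets $G$ with $I\subseteq G\subseteq J$, $G\cap V\in\mathcal G$ and $0<e(G)\le ca_*$.

**Proof.** There are $2^{u-|I|}|\mathcal G|$ choices for $G\cap(U\cup V)$. The other $n-2u\ge n/2$ weights are at least $a_*$. By claim (1) of Lemma 2, applied to $c$ intervals, each choice extends in $O(c\,2^{n-2u}n^{-1/2})$ ways. ∎

**Theorem 1.** For $n\ge4$, every constraint (1) has an equivalent system of $O(2^n/n^{3/2})$ inequalities with coefficients in $\{0,1,2\}$.

**Proof.** Take each $G$ with $G\cap V\in\mathcal G$ and $0<e(G)\le2a_*$. Write inequality (4) with $\beta=1$, where $\alpha_j=1$ if $a_j<e(G)$ and $\alpha_j=2$ otherwise. These inequalities are valid by Lemma 1, and there are $O(W)$ of them by Lemma 4.

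Let $C$ be an ordinary minimal cover, completed by $i$, and let $G=C\cup\{i\}$. Then $a_i<e(G)\le2a_*$, so the inequality of $G$ cuts off $C$. It remains to add the usual inequalities of the other minimal covers, of which there are at most $2^{n-u+1}=O(W)$. ∎

**Example 1.** The constraint $x_1+x_2+x_3+x_4+3x_5+4x_6\le4$ has eleven maximal covers, see Example 4 of Escudero-Muñoz (2002). It is equivalent to the four inequalities

$$x_1+x_2+x_5+2x_6\le2,\qquad x_3+x_4+x_5+2x_6\le2,$$
$$x_1+x_3+x_4+2x_5\le3,\qquad x_2+x_3+x_4+2x_5\le3.$$

The last two are of the type used in Theorem 1.

## 3. CONSTRAINTS WITH A HEAVY VARIABLE

In this section $a_1,\dots,a_{n-1}$ are positive integers, and

$$a_n=\sum_{j<n}a_j,\qquad b=a_n+s-1, \tag{5}$$

where $s$ is an integer with $1\le s\le a_n$.

**Definition 4.** A 0-1 vector is **critical** if $x_n=1$ and $\sum_{j<n}a_jx_j=s$.

Critical vectors are infeasible, and no infeasible vector has smaller weight. Lemma 5 relates the critical vectors cut off by one inequality to a knapsack problem of capacity less than $k$.

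**Lemma 5.** Assume (5). Let $\sum_j\alpha_jx_j\le\beta$ be a valid inequality with integer coefficients in $[-k,k]$, and let $P=\{j<n\mid\alpha_j>0\}$. There is an integer $B\le k-1$ such that the number of critical vectors cut off is at most the number of optimal solutions of

$$\max\{a(Y)\mid Y\subseteq P,\ \alpha(Y)\le B\}. \tag{6}$$

**Proof.** We may assume that $\beta$ is an integer. Put $B=\alpha(P)+\alpha_n-\beta-1$. The set $P$ is feasible for (1), so $\alpha(P)\le\beta$ and $B\le k-1$. For $Y\subseteq P$, the set $(P\setminus Y)\cup\{n\}$ is cut off if and only if $\alpha(Y)\le B$.

Let $x$ be a critical vector that is cut off. By validity, it has minimum weight among all vectors cut off. Hence $x_j=0$ whenever $\alpha_j\le0$. So $x$ is the incidence vector of a set $(P\setminus Y)\cup\{n\}$, and $Y$ is optimal for (6). ∎

**Example 2.** Take $a_1=\dots=a_{n-1}=1$ and $s=\lfloor n/2\rfloor$. For $k=1$, only the empty set can be feasible for (6). An equivalent 1-system therefore has at least $\binom{n-1}{\lfloor n/2\rfloor}$ inequalities.

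To count the optimal solutions of (6) for larger $k$, we need a function from the theory of partitions. For $t,r>0$ let

$$\Phi(t,r)=\min_{0<z\le1}\left\{2\sqrt{t\,\mathrm{Li}_2(z)}+r\ln\frac1z\right\}.$$

It is non-decreasing in each argument, and $\Phi(c^2t,cr)=c\,\Phi(t,r)$ for $c>0$. Given $z\in(0,1)$, we write $\lambda=\ln\frac1z$ and $v=\ln\frac1{1-z}$.

**Lemma 6.**

(1) The map $z\mapsto v^2/\mathrm{Li}_2(z)$ is an increasing bijection from $(0,1)$ to $(0,\infty)$. The minimum defining $\Phi(t,r)$ is attained where $v^2/\mathrm{Li}_2(z)=r^2/t$.

(2) $\max\{\Phi(t,r)\mid tr=k\}=\gamma k^{1/3}$, with $\gamma$ given by (3).

(3) $\displaystyle\int_0^\infty\ln(1+ze^{-y})\,dy+\int_0^v\ln(z+e^{-y})\,dy=\mathrm{Li}_2(z)$.

**Proof.** (1) Since $\mathrm{Li}_2'(z)=v/z$, we have $\mathrm{Li}_2(z)=\int_0^v y\,dy/(e^y-1)$. The integrand is decreasing, so $v^2/\mathrm{Li}_2(z)$ has positive derivative. Its limits at $0$ and $1$ are $0$ and $\infty$. The expression being minimized has derivative $\big(v\sqrt{t/\mathrm{Li}_2(z)}-r\big)/z$, which gives the second statement.

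(2) By homogeneity we may take $k=1$. The function $\Phi(t,1/t)$ is positive, and it is smooth by claim (1). It tends to $0$ as $t\to0$ (take $z=1$) and as $t\to\infty$ (take $z=t^{-3}$), so it has a maximum.

In terms of the minimizing $z$, we have $\partial\Phi/\partial t=\sqrt{\mathrm{Li}_2(z)/t}$ and $\partial\Phi/\partial r=\lambda$. At the maximum, therefore, $\sqrt{t\,\mathrm{Li}_2(z)}=r\lambda$. Together with claim (1) and $tr=1$, this gives $\mathrm{Li}_2(z)=\lambda v$ and $r^3=v/\lambda$. The maximum is $3r\lambda=3(\lambda^2v)^{1/3}$.

Finally, $\mathrm{Li}_2(z)-\lambda v$ tends to $0$ as $z\to0$, and its derivative $2v/z-\lambda/(1-z)$ is strictly increasing. Hence it has only one root in $(0,1)$.

(3) Both sides tend to $0$ as $z\to0$. The second integrand vanishes at $y=v$, and the two integrals have derivatives $\ln(1+z)/z$ and $(v-\ln(1+z))/z$. Their sum is $\mathrm{Li}_2'(z)$. ∎

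Proposition 1 is the main step of the lower bound. It starts from the standard observation that two integer vectors with equal parities have an integer midpoint.

**Proposition 1.** Let $a_j=kn+j$ for $j<n$. If $B\le k-1$ and $\alpha_j\in\{1,\dots,k\}$ for $j\in P$, then problem (6) has $O(e^{\gamma k^{1/3}})$ optimal solutions.

**Proof.** Let $S$ be the set of optimal solutions, and assume $|S|\ge2$.

*Parities determine a solution.* Let $P_c=\{j\in P\mid\alpha_j=c\}$. An optimal $Y$ takes the heaviest elements of each $P_c$, so it is determined by the numbers $y_c=|Y\cap P_c|$. The sum of the $y$ largest weights in $P_c$ is strictly concave in $y$, because the weights are distinct. If two different optimal vectors $(y_c)$ agreed modulo 2, their midpoint would give a feasible solution of larger value. Hence $Y\in S$ is determined by the parities of the $y_c$.

*Restrictions on a solution.* A feasible $Y$ has fewer than $k$ elements, so $kn|Y|\le a(Y)<kn(|Y|+1)$. All optimal solutions thus have the maximum feasible cardinality $r$, and $r<|P|$. Let $Y_0$ consist of $r$ elements of $P$ with the smallest coefficients $\alpha_j$, and let $\mu$ be the smallest coefficient in $P\setminus Y_0$. Then $\alpha(Y_0)\le B<\alpha(Y_0)+\mu$.

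For $i\ge0$ and $Y\in S$, define:

- $h_i$, the number of elements of $Y_0$ with coefficient $\mu-i$;
- $\rho_i\le h_i$, the number of elements of $Y_0\setminus Y$ with coefficient $\mu-i$;
- $\sigma_i$, the number of elements of $Y\setminus Y_0$ with coefficient $\mu+i$.

The parities of the $\rho_i$ and $\sigma_i$ determine $Y$. Moreover,

$$\sum_i i(\rho_i+\sigma_i)=\alpha(Y)-\alpha(Y_0)<\mu,\qquad \sum_i\rho_i=\sum_i\sigma_i\le\frac k\mu,\qquad \sum_{i<\mu}h_i(\mu-i)\le k. \tag{7}$$

*Small and large $\mu$.* Let $\tau>0$ and $0<z\le1$. By (7), each $Y\in S$ satisfies

$$1\le e^{\tau\mu}z^{-2k/\mu}\prod_{i\ge0}(ze^{-\tau i})^{\rho_i+\sigma_i}.$$

Replacing every $\rho_i$ and $\sigma_i$ by its residue modulo 2 does not decrease the right-hand side. Summing over all parity vectors gives

$$|S|\le e^{\tau\mu}z^{-2k/\mu}\prod_{i\ge0}(1+ze^{-\tau i})^2\le4\exp\left(\tau\mu+\frac{2z}\tau+\frac{2k}\mu\ln\frac1z\right).$$

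Since $\mu\le k$, this bounds $|S|$ in terms of $k$ alone. So we may assume that $k$ exceeds any given absolute constant.

If $\mu\le k^{2/3}/2$, take $z=1$ and $\tau=\sqrt{2/\mu}$. The exponent is then at most $2k^{1/3}$. If $\xi=k^{2/3}/\mu\le1/10$, take $z=\xi^3$ and $\tau=\xi^2k^{-1/3}$. The exponent is then $\xi(3+6\ln\frac1\xi)k^{1/3}\le2k^{1/3}$. As $\gamma>2$, both cases are settled.

*The range $k^{2/3}/2<\mu<10k^{2/3}$.* Let $z$ attain the minimum in $\Phi(\mu,k/\mu)$, and let $\tau=\sqrt{\mathrm{Li}_2(z)/\mu}$. By claim (1) of Lemma 6, $z$ lies in a fixed compact subset of $(0,1)$. Thus $\lambda$ and $v$ are $\Theta(1)$, $\tau=\Theta(k^{-1/3})$ and $\tau\mu=\Theta(k^{1/3})$.

Put $w_i=e^{\lambda-\tau i}$. By (7), each $Y\in S$ satisfies

$$1\le e^{\tau\mu}\prod_{i\ge0}(ze^{-\tau i})^{\sigma_i}w_i^{\rho_i}.$$

If $h_i\ge1$, the maxima of $w_i^\rho$ over even and over odd $\rho\in[0,h_i]$ add up to $(1+w_i)\max\{1,w_i\}^{h_i-1}$. Summing over parity vectors again,

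$$|S|\le e^{\tau\mu}\prod_{i\ge0}(1+ze^{-\tau i})\prod_{i:\,h_i\ge1}(1+w_i)\max\{1,w_i\}^{h_i-1}. \tag{8}$$

Since $\tau\mu\ge\lambda$ for large $k$, we have $\ln\max\{1,w_i\}\le\lambda(1-i/\mu)$ for $i<\mu$. Define

$$\psi(y)=\ln(1+e^{\lambda-\tau y})-\lambda\left(1-\frac y\mu\right)=\ln(z+e^{-\tau y})+\frac{\lambda y}\mu.$$

By the last relation in (7), the logarithm of the last product in (8) is at most

$$\sum_{i:\,h_i\ge1}\left(\psi(i)+\lambda h_i\Big(1-\frac i\mu\Big)\right)\le\frac{\lambda k}\mu+\sum_{i=0}^{\mu-1}\max\{0,\psi(i)\}.$$

The function $\psi$ is convex. For large $k$ we have $2v/\tau<\mu-1$ and

$$\psi(2v/\tau)=\ln\big(1-z(1-z)\big)+O(k^{-1/3})<0,\qquad \psi(\mu-1)\le e^{\lambda-\tau(\mu-1)}-\frac\lambda\mu<0.$$

So only the indices $i\le2v/\tau$ contribute. For these, the terms $\lambda i/\mu$ add up to $O(1/(\tau^2\mu))=O(1)$. The function $\ln(z+e^{-y})$ is decreasing and vanishes at $v$, whence

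$$\sum_{i=0}^{\mu-1}\max\{0,\psi(i)\}\le\frac1\tau\int_0^v\ln(z+e^{-y})\,dy+O(1).$$

Likewise, the logarithm of the first product in (8) is at most $\ln2+\tau^{-1}\int_0^\infty\ln(1+ze^{-y})\,dy$. Claims (3) and (2) of Lemma 6 now give

$$\ln|S|\le\tau\mu+\frac{\mathrm{Li}_2(z)}\tau+\frac{\lambda k}\mu+O(1)=\Phi(\mu,k/\mu)+O(1)\le\gamma k^{1/3}+O(1).\qquad∎$$

**Theorem 2.** There is an absolute constant $c_1>0$ with the following property. For all $n\ge3$ and $k\ge1$, there is a constraint (1) with integer data of magnitude $O(kn^2)$ for which every equivalent $k$-system has at least $c_1k^{-1}e^{-\gamma k^{1/3}}2^n/n^{3/2}$ inequalities.

**Proof.** Let $a_j=kn+j$ for $j<n$. The random sum $\sum_{j<n}a_jx_j$ has standard deviation at most $kn^{3/2}$. By Chebyshev's inequality, at least three quarters of the $2^{n-1}$ subsets have their sums among at most $5kn^{3/2}$ integers. At least $2^{n-2}$ of these subsets are non-empty. Hence some $s\ge1$ is the sum of at least $W/(20k)$ subsets.

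Define $a_n$ and $b$ by (5). There are at least $W/(20k)$ critical vectors, and an equivalent system must cut off all of them. By Lemma 5 and Proposition 1, each of its inequalities cuts off $O(e^{\gamma k^{1/3}})$ of them. ∎

## 4. MINIMAL COVERS AND ARITHMETIC PROGRESSIONS

We return to an arbitrary constraint (1) and to the notation of Section 2. Proposition 2 removes the minimal covers whose excess is not very small, by using a group of nearly equal weights. The remaining covers are treated in Proposition 3 and Theorem 3, by using weights that nearly form an arithmetic progression.

**Proposition 2.** Let $2\le m\le u$ and $\varepsilon_1=\min\{a_{j+m-1}-a_j\mid 1\le j\le u-m+1\}$. There are $O(m^32^{-m}W)$ valid inequalities (4), with coefficients at most $(m+1)(2m+1)$, that together cut off every ordinary minimal cover $C$ with $e(C)>m\varepsilon_1$.

**Proof.** Let $I\subseteq U$ be a set of $m$ consecutive indices attaining $\varepsilon_1$, and let $\bar a$ be its largest weight. For $i\in V$ put

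$$q_i=\min\{\lfloor a_i/\bar a\rfloor,m\}+1\in\{2,\dots,m+1\}.$$

Take a set $G\supseteq I$ with $G\cap V\in\mathcal G$ and $0<e(G)\le(m+2)a_*$. Take integers $0\le h\le m$ and $2\le q\le m+1$ such that

$$A=\{i\in G\cap V\mid q_i=q,\ a_i+h\bar a<e(G)\}$$

is not empty. Write inequality (4) with $\beta=(m+1)(h+q)-1$ and

$$\alpha_j=\begin{cases}m+1&\text{if } j\in I,\\ (m+1)q-1&\text{if } j\in A,\\ \beta+1&\text{otherwise.}\end{cases}$$

By Lemma 4, this gives $O(m^32^{-m}W)$ inequalities.

To check validity, let $Z\subseteq G$ satisfy $\alpha(Z)\le\beta$. Then $Z\subseteq I\cup A$. Put $f=|Z\cap I|$ and $g=|Z\cap A|$.

- If $g=0$, then $f\le h+q-1$. For any $i\in A$ we get $a(Z)\le h\bar a+(q-1)\bar a\le h\bar a+a_i<e(G)$.

- If $g\ge1$, then $(m+1)f+(g-1)((m+1)q-1)\le(m+1)h$. This implies $g-1\le h\le m$, and then $f+(g-1)q\le h$ by integrality. If $g\ge2$, it follows that $q\le m$, so all weights in $A$ are less than $q\bar a$. Thus, for any $g\ge1$ and $i\in Z\cap A$, we get $a(Z)\le a_i+(f+(g-1)q)\bar a\le a_i+h\bar a<e(G)$.

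Now let $C$ be an ordinary minimal cover with $e(C)>m\varepsilon_1$, completed by $i$. Choose $G=C\cup I\cup\{i\}$, $h=|I\setminus C|$ and $q=q_i$. Then $e(G)\le(m+2)a_*$ and

$$e(G)\ge e(C)+a_i+h(\bar a-\varepsilon_1)>a_i+h\bar a.$$

So $i\in A$ and $\alpha(G\setminus C)=\beta$, which means that $C$ is cut off. ∎

Let $\pi(t,r)$ be the number of partitions of $t$ into at most $r$ parts. For positive integers $t$ and $r$, put $\ell=r+t$ and $T=t+\binom r2$.

**Definition 5.** A **pattern** is a set of $r$ elements of $\{0,\dots,\ell-1\}$ with sum $T$.

Subtracting $0,1,\dots,r-1$ from the sorted elements shows that there are exactly $\pi(t,r)$ patterns. Proposition 3 handles all of them with one inequality.

**Proposition 3.** Let $I=\{i_0,\dots,i_{\ell-1}\}\subseteq G$ consist of distinct indices with $a_{i_j}\le p+jd$, where $d\ge0$ and $p\ge td$. Suppose that $e(G)>rp+Td$. Then inequality (4) with

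$$\beta=rt+T,\qquad \alpha_{i_j}=t+j,\qquad \alpha_i=\beta+1\ \text{ for } i\in G\setminus I$$

is valid. It cuts off $G\setminus\{i_j\mid j\in D\}$ for every pattern $D$.

**Proof.** A set $Z\subseteq G$ with $\alpha(Z)\le\beta$ has the form $\{i_j\mid j\in D\}$. Any $r+1$ coefficients in $I$ add up to at least $(r+1)t+\binom{r+1}2=\beta+r$. So $|D|=r-f$ with $f\ge0$, and $\sum_{j\in D}j\le T+ft$. Therefore

$$a(Z)\le(r-f)p+(T+ft)d\le rp+Td<e(G),$$

and Lemma 1 applies. If $D$ is a pattern, then $\alpha(Z)=\beta$. ∎

We use two more known results. Lemma 7 follows from the asymptotic formula of Szekeres (1953), see also Canfield (1997). Lemma 8 is the one-dimensional case of Corollary 2.10 of Nguyen-Vu (2011), rescaled and with $n/2$ exceptional elements.

**Lemma 7.** If $t\to\infty$ while $r^2/t$ stays in a fixed compact subset of $(0,\infty)$, then $t\,\pi(t,r)\,e^{-\Phi(t,r)}$ stays between two positive constants.

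**Lemma 8.** There is an absolute constant $K$ such that the following holds for large $n$. Suppose that $\sum_ja_jx_j$ lies in an interval of length $\delta>0$ with probability $\rho\ge n^{-2}$. Then at least $n/2$ of the $a_j$ lie within distance $\delta$ of a set

$$Q=\{y_1g_1+\dots+y_\kappa g_\kappa\mid y_i\in\mathbb Z,\ |y_i|\le L_i\},$$

where the displayed sums are all distinct, $\kappa\le K$ and $|Q|\le\max\{1,K/(\rho\sqrt n)\}$.

Lemma 9 provides a progression whose error affects only a negligible number of covers.

**Lemma 9.** Let $L\ge2$ and $\eta>0$, and let $n$ be sufficiently large in terms of $L$ and $\eta$. For every constraint (1) there are distinct indices $i_0,\dots,i_{L-1}$ and numbers $p>0$, $d\ge0$ and $\varepsilon\ge0$ such that:

(1) $0\le p+jd-a_{i_j}\le\varepsilon$ for all $j$.

(2) Every half-open interval of length $\varepsilon$ contains $a(F)$ for at most $\eta W$ sets $F\subseteq J$.

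**Proof.** Choose the indices, $p\in\mathbb R$ and $d\ge0$ so that $\varepsilon$ is minimum subject to claim (1). The minimum exists, since each of the finitely many index sequences gives a feasible and bounded linear program. Note that $p\ge a_{i_0}>0$. If $\varepsilon=0$, the intervals in claim (2) are empty.

Suppose that $\varepsilon>0$ and that claim (2) fails. Then some interval of length $\delta=\varepsilon/3$ has probability at least $\eta n^{-3/2}/3$. Lemma 8 gives a set $Q$ with $|Q|\le3Kn/\eta$. Assign each of at least $n/2$ indices to a point of $Q$ within distance $\delta$ of its weight.

If some point receives $L$ indices, their weights are within $\delta$ of a progression with difference $0$.

Otherwise at least $n/(2L)$ points receive an index, which is a fraction at least $\eta/(6KL)$ of $Q$. Along its longest side, $Q$ splits into disjoint arithmetic progressions of a common length at least $(n/(2L))^{1/K}$. In one of them, the points that receive an index have density at least $\eta/(6KL)$. By the theorem of Szemerédi (1975), a subset of fixed positive density in a sufficiently long progression contains an $L$-term progression.

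In both cases, the weights of $L$ distinct indices are within $\delta$ of the terms of a non-decreasing progression. Shifting this progression up by $\delta$ gives claim (1) with $2\delta<\varepsilon$ in place of $\varepsilon$, a contradiction. ∎

**Theorem 3.** There is an absolute constant $c_2$ with the following property. For each $k\ge2$ there is $n_0(k)$ such that every constraint (1) with $n\ge n_0(k)$ has an equivalent $k$-system of at most $c_2k^2e^{-\gamma k^{1/3}}2^n/n^{3/2}$ inequalities.

**Proof.** By Theorem 1 we may assume that $k$ exceeds any given absolute constant.

*Parameters.* By claim (2) of Lemma 6, there are $t_*=\Theta(k^{2/3})$ and $r_*=k/t_*$ with $\Phi(t_*,r_*)=\gamma k^{1/3}$. Let $r=\lfloor r_*\rfloor$, and let $t$ be the largest integer with

$$(r+1)t+\binom r2+1\le k.$$

The coefficients in Proposition 3 are then at most $k$. Both $r/r_*$ and $t/t_*$ are $1+O(k^{-1/3})$. By monotonicity and homogeneity, $\Phi(t,r)=\gamma k^{1/3}+O(1)$. By Lemma 7, the number of patterns is

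$$M=\pi(t,r)=\Theta\big(k^{-2/3}e^{\gamma k^{1/3}}\big). \tag{9}$$

Put

$$m=\lceil2\gamma k^{1/3}\rceil,\qquad R=\left\lceil\frac{2^\ell\ln M}M\right\rceil,\qquad L=t+R\ell,\qquad \eta=\frac1{rM}.$$

These numbers depend only on $k$, and we take $n$ large in terms of them.

*Covers of large excess.* For large $k$ we have $(m+1)(2m+1)\le k$. Include the inequalities of Proposition 2, and the usual inequalities of the minimal covers that are not ordinary. Together they number $O(ke^{-\gamma k^{1/3}}W)$. Only minimal covers with $0<e(C)\le m\varepsilon_1$ remain, so we may assume $\varepsilon_1>0$.

*Blocks.* Apply Lemma 9 with $L$ and $\eta$, and call the resulting error $\varepsilon_2$. Discard the first $t$ indices of the progression and split the others into $R$ consecutive blocks $I_1,\dots,I_R$ of length $\ell$. Number the positions in each block from $0$ to $\ell-1$. The weight at position $j$ of $I_g$ lies in $[p_g+jd-\varepsilon_2,\ p_g+jd]$, where

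$$p_g=p+(t+(g-1)\ell)d\ge td.$$

By the definition of $\varepsilon_1$, the weights $a_m,a_{2m},\dots$ with indices in $U$ differ pairwise by at least $\varepsilon_1$. For large $n$, at least $n/(5m)$ of these indices lie outside the blocks. Fix the variables in all the blocks arbitrarily. By claim (2) of Lemma 2, the conditional probability that $\sum_ja_jx_j$ lies in a given half-open interval of length $m\varepsilon_1$ is

$$O(m^{5/2}n^{-3/2}). \tag{10}$$

*Covers of small excess.* For each block $I_g$, include the inequality of Proposition 3 for every $G\supseteq I_g$ with

$$0<e(G)-rp_g-Td\le m\varepsilon_1. \tag{11}$$

By (10), and since $M\le2^\ell$, the number of these inequalities is

$$O\big(R\,2^{-\ell}m^{5/2}W\big)=O\left(\frac{m^{5/2}\ln M}M\,W\right). \tag{12}$$

Let $C$ satisfy $r\varepsilon_2<e(C)\le m\varepsilon_1$, and suppose that the positions of $I_g\setminus C$ form a pattern for some $g$. Then

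$$rp_g+Td-r\varepsilon_2\le a(I_g\setminus C)\le rp_g+Td.$$

So $G=C\cup I_g$ satisfies (11), and its inequality cuts off $C$.

*The remaining covers.* A minimal cover that has not yet been cut off is of one of two kinds.

- It has $0<e(C)\le r\varepsilon_2$. By Lemma 9, there are at most $r\eta W=W/M$ such sets.

- It has $0<e(C)\le m\varepsilon_1$, and in no block do the positions of $I_g\setminus C$ form a pattern. The blocks are disjoint, so the latter condition has probability $(1-M2^{-\ell})^R\le1/M$. By (10), there are $O(m^{5/2}W/M)$ such sets.

Add the usual inequalities of these covers. By Lemma 1, the resulting $k$-system is equivalent to (1). By (9) and (12), its size is

$$O\big(ke^{-\gamma k^{1/3}}W\big)+O\big(k^{5/6}\cdot k^{1/3}\cdot k^{2/3}e^{-\gamma k^{1/3}}W\big)=O\big(k^2e^{-\gamma k^{1/3}}W\big).\qquad∎$$

Theorems 2 and 3 together prove (2).

**REMARK.** The threshold $n_0(k)$ comes from Szemerédi's theorem and is very large. Some restriction on $n$ is necessary, because for fixed $n$ the right-hand side of (2) tends to $0$ as $k$ grows. Theorems 1 and 2 need no such threshold.

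## 5. CONCLUSIONS

We have determined how far the description of a knapsack constraint by its maximal covers can be shortened, in the worst case, with bounded integer coefficients and no new variables. Admitting the coefficient 2 lowers the order from $2^n/n^{1/2}$ to $2^n/n^{3/2}$. A larger fixed bound $k$ leaves this order unchanged, and for large $n$ it saves a further factor $e^{\gamma k^{1/3}}$, up to a polynomial in $k$. The lower bound applies to every equivalent $k$-system, including those obtained from covers by lifting, coefficient increasing or coefficient reduction.

These results concern the number of inequalities, and the shorter systems need not have LP relaxations as tight as the one given by all maximal covers. We leave open the exact polynomial factor in (2) and the least $n_0(k)$ for which the upper bound holds.

## REFERENCES

BALAS, E. (1975): "Facets of the knapsack polytope", **Mathematical Programming** 8, 146-164.

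BALAS, E. and R. JEROSLOW (1972): "Canonical cuts on the unit hypercube", **SIAM Journal on Applied Mathematics** 23, 61-69.

BARTH, P. (1994): **Linear 0-1 inequalities and extended clauses**. Report MPI-I-94-216, Max-Planck-Institut für Informatik, Saarbrücken.

CANFIELD, E.R. (1997): "From recursions to asymptotics: on Szekeres' formula for the number of partitions", **Electronic Journal of Combinatorics** 4(2), R6.

COOPER, J.N.; R.B. ELLIS and A.B. KAHNG (2002): "Asymmetric binary covering codes", **Journal of Combinatorial Theory, Series A** 100, 232-249. Numbering as in arXiv:math/0309081.

ERDŐS, P. (1945): "On a lemma of Littlewood and Offord", **Bulletin of the American Mathematical Society** 51, 898-902.

ESCUDERO, L.F. and S. MUÑOZ (2002): "On characterizing maximal covers", **Investigación Operacional** 23.

HALÁSZ, G. (1977): "Estimates for the concentration function of combinatorial number theory and probability", **Periodica Mathematica Hungarica** 8, 197-211.

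HOJNY, C. (2020): "Polynomial size IP formulations of knapsack may require exponentially large coefficients", **Operations Research Letters** 48, 612-618.

HOJNY, C. (2021): "Strong IP formulations need large coefficients", **Discrete Optimization** 39, 100624.

LE BERRE, D.; P. MARQUIS; S. MENGEL and R. WALLON (2018): "Pseudo-Boolean constraints from a knowledge representation perspective", **Proceedings of IJCAI 2018**.

NGUYEN, H. and V. VU (2011): "Optimal inverse Littlewood-Offord theorems", **Advances in Mathematics** 226, 5298-5319. Numbering as in arXiv:1004.3967.

SZEKERES, G. (1953): "Some asymptotic formulae in the theory of partitions (II)", **Quarterly Journal of Mathematics** 4, 96-111.

SZEMERÉDI, E. (1975): "On sets of integers containing no k elements in arithmetic progression", **Acta Arithmetica** 27, 199-245.
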